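# Sparsest continuous-time neural networks with bounded weights for linear dynamical systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dynamic neural network can reproduce a Linear Time-Invariant (LTI) system exactly. When the eigenvalues of the state matrix cluster, however, the existing construction yields either densely connected horizontal layers or very large weights. We ask how sparse the hidden layers can be if the weights must stay bounded but redundant neurons are allowed. For systems with $n$ states and arbitrarily many inputs and outputs, the worst-case number of hidden neurons and connections is $\Theta(n\log n)$. For the upper bound, we show that every real matrix with $\|A\|\le1$ satisfies $A^k=QW^kP$ for all $k\ge0$, where $W$ is tridiagonal of order $\mathcal O(n\log n)$ and the norms of $W$, $P$ and $Q$ are bounded by absolute constants. The matrix $W$ depends only on the eigenvalues of $A$, and it is bidiagonal when they are real. The lower bound holds for every weight bound, even one that depends on $n$, and for architectures tailored to the system. It also shows that a network with at most $n^{2-\eta}$ connections needs $\Omega(\eta\,n\log n)$ neurons.

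## 1. Introduction

Continuous-time neural networks describe a dynamical system through coupled differential equations of low order. For linear systems, their architecture and parameters can be computed without training. Building on Meijer [11] and Schilders [17], Datar, Datar, Dietrich and Schilders [3] do this for every LTI system. They block-diagonalize the state matrix and turn each cluster of eigenvalues into a *horizontal layer* of a Dynamic Neural Network (DyNN). Within a layer, each neuron is in general connected to all subsequent ones. Their experiments show that splitting a cluster to save connections can blow up the weights.

We ask whether this conflict belongs to the networks or only to the construction: *how many horizontal connections does an exact DyNN with bounded weights need, if it may have more neurons than the system has states?* There are three difficulties.

**Challenge 1: Sparse canonical forms can be arbitrarily ill-conditioned.** The Jordan form has at most $n-1$ off-diagonal entries, but the transformation to it admits no uniform bound [7]. Block-diagonalization with a controlled condition number [1] may return one full triangular block. Du and Li [5] decide which connectivity patterns can realize a transfer function, for minimal realizations and without a bound on the weights. We replace similarity by *dilation*: the hidden state is larger than the state of the system, and the surplus cancels in the output.

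**Challenge 2: Cascade realizations pay for every input.** Putzer's formula [16] realizes a system with $d$ inputs by $d$ chains of length $n$. Triangular input-normal forms similarly admit representations of bandwidth $d$ [13]. For $d=n$, as in the diffusion examples of [3], these give order $n^2$ connections, like the Schur form. We know of no earlier subquadratic bound with uniformly bounded weights. Finite unitary dilations [10] can be diagonalized stably, but in general they reproduce only finitely many powers of $A$. We show that at each dyadic length $m$, only $\mathcal O(n/m)$ chains are needed.

**Challenge 3: A direct parameter count gives no lower bound.** The input and output layers alone have enough weights to encode $A$, and a matrix with distinct real eigenvalues needs no horizontal connection if the weights are unrestricted. We identify parameters of $A$ that bounded input and output layers cannot supply. We then place such parameters at about $\log n$ scales in a single matrix.

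Our contributions are the following.

1. We dilate every matrix to a direct sum of chains of total order $\mathcal O(n\log n)$, with norm bounds independent of the dimension and of the eigenvalue gaps (Theorem 2.5).
2. We obtain an exact DyNN of that size with absolutely bounded weights. Each neuron receives at most one horizontal connection (Corollary 2.6).
3. We prove a matching lower bound for all DyNNs, together with a trade-off between neurons and connections (Theorem 2.11).

Throughout, sparsity refers to the hidden layers, whose connections determine how the differential equations are coupled. The input and output layers are dense, as they are in [3].

Section 2 contains the construction and the lower bound. Section 3 gives two examples, and Section 4 discusses limitations. The lemmas are proved in Appendix A.

### Notation

- $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\sigma_1\ge\sigma_2\ge\cdots$ are singular values.
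- $e_j$ is the $j$th coordinate vector. We write $s-A$ for $sI-A$.
- $c,c_1,c_2,\dots$ are positive absolute constants, and $\log$ is the natural logarithm.
- Matrices are real unless stated otherwise, and $n\ge2$.

## 2. Constructing Sparse Dynamic Neural Networks with Bounded Weights

We first describe the networks and the layers that we use. A pre-processing step then splits the resolvent of $A$ into pieces of decreasing rank, and each piece is mapped to a group of layers. The last subsection shows that the resulting size is optimal.

### 2.1. Dynamic neural networks and chain layers

We consider the LTI system
$$\dot x=Ax+Bu,\qquad y=Cx+Du,\qquad x(0)=0,\qquad A\in\mathbb R^{n\times n}. \tag{2.1}$$
After rescaling time, inputs and outputs, all four matrices have norm at most one. We call such a system *normalized*. We write the networks of [3] in matrix form, with all hidden layers stacked.

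**Definition 2.1 (DyNN).** A DyNN with $N$ hidden neurons is a system
$$M\ddot\xi+K_1\dot\xi+K_0\xi=E_0u+E_1\dot u,\qquad y=\Phi_0\xi+\Phi_1\dot\xi+\Psi u,$$
where $M$ is diagonal and $K_0,K_1\in\mathbb R^{N\times N}$ are upper triangular. Neuron $i$ is either of *second order*, with $M_{ii}=1$, or of *first order*, with $M_{ii}=0$ and $(K_1)_{ii}=1$.

A *horizontal connection* is a pair $i<j$ with $(K_0)_{ij}\ne0$ or $(K_1)_{ij}\neq0$. We denote their number by $H$, and the number of second-order neurons by $N_2$. The *weight norm* is the largest of the norms of $K_0,K_1,E_0,E_1,\Phi_0,\Phi_1,\Psi$.

The network *realizes* (2.1) if the transfer functions agree:
$$\Psi+(\Phi_0+s\Phi_1)(s^2M+sK_1+K_0)^{-1}(E_0+sE_1)=D+C(s-A)^{-1}B.$$

Leading coefficients equal to one are what the mapping in [3] produces. Without such a convention, weights could be made small by rescaling the equations.

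**Definition 2.2 (Chain matrix).** Fix $\gamma\ge3$. Let $q$ be a real monic polynomial of degree $d$ with zeros in the closed unit disc. The chain matrix $W_q\in\mathbb R^{d\times d}$ has a diagonal block
$$[\mu]\qquad\text{or}\qquad\begin{bmatrix}\alpha&\gamma\\-\beta^2/\gamma&\alpha\end{bmatrix}$$
for each real zero $\mu$ and each pair of non-real zeros $\alpha\pm i\beta$, taken with multiplicity in a fixed order. Every superdiagonal entry equals $\gamma$, and all remaining entries vanish.

The characteristic polynomial of $W_q$ is $q$, and
$$\|W_q\|\le\gamma+2\le2\gamma,\qquad e_1^T(s-W_q)^{-1}e_d=\gamma^{d-1}/q(s). \tag{2.2}$$

Part (a) of the next lemma is a truncated form of Putzer's formula. Part (b) says that the number of chains is governed by the rank of a transfer function, whatever its number of inputs.

**Lemma 2.3 (Realization by chains).** *Let $q$, $d$ and $\gamma$ be as in Definition 2.2.*

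*(a) If $\|A\|\le1$, there are $P,Q$ with $\|P\|=1$ and $\|Q\|^2\le1+8/\gamma^2$ such that*
$$(s-A)^{-1}\bigl(I-q(A)/q(s)\bigr)=Q(s-W_q\otimes I_n)^{-1}P.$$

*(b) Let $\Delta$ be a strictly proper real rational matrix function of rank at most $\rho$ such that $q\Delta$ is a polynomial. Then there are $P,Q$ with*
$$\Delta(s)=Q(s-I_2\otimes W_q\otimes I_\rho)^{-1}P,\qquad \|P\|^2,\ \|Q\|^2\le4\gamma\,5^d\max_{|s|=4\gamma}\|\Delta(s)\|.$$

*Proof.* See Appendix A.1. ∎

### 2.2. Pre-processing the state matrix

The next lemma is the main step of the construction. After a polynomial filter of degree $6m$, the unit ball lies in a block Krylov space with depth $m$ and only $\mathcal O(n/m)$ starting vectors, with controlled coefficients.

**Lemma 2.4 (Short Krylov representation).** *Let $\|A\|\le1$, and let $m\ge\log_2n$ be an integer. There are a real monic polynomial $q$ of degree $6m$, a matrix $\Gamma$ with at most $108n/m$ columns, and matrices $U_0,\dots,U_{m-1}$ such that*
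$$q(A)=\sum_{j=0}^{m-1}A^j\Gamma U_j,\qquad\|\Gamma\|\le1,\qquad\|U_j\|\le c_1^m. \tag{2.3}$$
*The zeros of $q$ are eigenvalues of $A$, and $q$ depends only on $m$ and the characteristic polynomial of $A$. If $m\ge n$, one can take all $U_j=0$.*

*Proof.* See Appendix A.2. ∎

Bounds for random block Krylov matrices appear in [15] and [2]. They concern symmetric matrices and depend on the eigenvalue gaps. Here the filter $q$ removes both restrictions. As in those papers, we single out one column of a random starting block. The analytic ingredient is Skoda's division theorem [18].

### 2.3. Mapping from the LTI system to the DyNN

**Theorem 2.5 (Sparse dilation).** *There are absolute constants $c$ and $\gamma_0$ with the following property. Let $\gamma\ge\gamma_0$ and $A\in\mathbb R^{n\times n}$ with $\|A\|\le1$. Then there are a direct sum $W$ of chain matrices, of total order at most $cn\log n$, and matrices $P,Q$ such that*
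$$A^k=QW^kP\quad(k\ge0),\qquad\|W\|\le\gamma+2,\qquad\|P\|,\|Q\|\le1+c/\gamma.$$
*The matrix $W$ depends only on $\gamma$ and the characteristic polynomial of $A$. Its eigenvalues are eigenvalues of $A$, and it is bidiagonal if these are real.*

*Proof.* Put $G(s)=(s-A)^{-1}$. It suffices to arrange $G(s)=Q(s-W)^{-1}P$.

Let $m_0=m_1=\lceil\log_2n\rceil$ and $m_{i+1}=2m_i$ for $i\ge1$. Let $J=\mathcal O(\log n)$ be the first index with $m_J\ge n$. For $1\le i\le J$, take $q_i,\Gamma_i,U_{i,j}$ from Lemma 2.4 with $m=m_i$, and put $q_0=q_1$. Define
$$R_0(s)=\frac{G(s)\,q_0(A)}{q_0(s)},\qquad R_i(s)=\frac{G(s)\,\Gamma_i\sum_{j<m_i}s^jU_{i,j}}{q_i(s)}\quad(1\le i\le J).$$
These functions are strictly proper, and $R_J=0$. For $i\ge1$, the rank of $R_i$ is at most $108n/m_i$, and (2.3) gives
$$q_i(s)\bigl(G(s)-R_i(s)\bigr)=G(s)\Bigl[q_i(s)I-q_i(A)-\sum_{j<m_i}(s^jI-A^j)\Gamma_iU_{i,j}\Bigr].$$
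The right side is a polynomial. So is $q_0(G-R_0)$.

On the circle $|s|=4\gamma$, we have $\|G\|\le1/(2\gamma)$ and $|q_i|\ge(2\gamma)^{6m_i}$. Together with $\|q_0(A)\|\le2^{6m_0}$ and (2.3), this gives
$$\|R_i(s)\|\le\gamma^{-1}(c_2/\gamma)^{m_i}\qquad(|s|=4\gamma,\ 0\le i\le J). \tag{2.4}$$

Now write
$$G=(G-R_0)+\sum_{i=0}^{J-1}\Delta_i,\qquad\Delta_i=R_i-R_{i+1}. \tag{2.5}$$
The rank of $\Delta_i$ is at most $\rho_i$, where $\rho_0=n$ and $\rho_i=\lfloor162n/m_i\rfloor$ for $i\ge1$. We also have $\Delta_i=(G-R_{i+1})-(G-R_i)$. Hence $q_iq_{i+1}\Delta_i$ is a polynomial, and $\deg(q_iq_{i+1})\le18m_i$.

By Lemma 2.3(b), $\Delta_i$ is realized by $2\rho_i$ copies of $W_{q_iq_{i+1}}$. For $\gamma\ge c_2$, the bound (2.4) shows that the corresponding matrices satisfy
$$\|P_i\|^2,\ \|Q_i\|^2\le8\cdot5^{18m_i}(c_2/\gamma)^{m_i}\le(c_3/\gamma)^{m_i}.$$
Lemma 2.3(a) realizes $G-R_0$ by $n$ copies of $W_{q_0}$.

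Let $W$ be the direct sum of all these chains. Stack their input matrices to form $P$, and place their output matrices side by side to form $Q$. By (2.5), $G=Q(s-W)^{-1}P$. The order of $W$ is at most
$$6m_0n+\sum_{i=0}^{J-1}36\rho_im_i\le42m_0n+5832nJ=\mathcal O(n\log n).$$
Since $m_i\ge\max(1,i)$, for $\gamma\ge\gamma_0:=\max(3,c_2,2c_3)$ we obtain
$$\|P\|^2,\ \|Q\|^2\le1+8/\gamma^2+3c_3/\gamma.$$
Finally, $W$ is determined by $\gamma$, the polynomials $q_i$ and the numbers $\rho_i$. This gives the remaining assertions. ∎

**Corollary 2.6 (Sparse DyNN).** *Every normalized system with $n$ states is realized by a DyNN with $H\le N\le cn\log n$ whose weight norm is at most an absolute constant. Each horizontal layer is a path, and the hidden weights depend only on the eigenvalues of $A$. If $A$ is Hurwitz, every neuron is stable. If the eigenvalues are real, every neuron is of first order.*

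*Proof.* Take $\gamma=\gamma_0$ and consider $\dot z=Wz+PBu$, $y=CQz+Du$. As in [3], each diagonal block of a chain becomes one neuron, whose state $\xi$ is the first coordinate of the block. Let $\xi_+$ be the state of the next neuron in the chain, or zero at its end.

A block $[\mu]$ with input row $b$ gives $\dot\xi-\mu\xi=\gamma\xi_++bu$. A $2\times2$ block with input rows $b_1,b_2$ gives
$$\ddot\xi-2\alpha\dot\xi+(\alpha^2+\beta^2)\xi=\gamma^2\xi_++(\gamma b_2-\alpha b_1)u+b_1\dot u.$$
Its second coordinate equals $(\dot\xi-\alpha\xi-b_1u)/\gamma$, which we substitute into the output equation.

Thus $K_0$ and $K_1$ are bidiagonal with bounded entries. The other weight matrices are sums of boundedly many products of $PB$, $CQ$, $D$ and block-diagonal matrices of bounded norm. ∎

In the time domain, the outputs agree for all $\mathcal C^1$ inputs when the neurons start from $\xi(0)=0$ and, in the second-order case, $\dot\xi(0)=b_1u(0)$.

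### 2.4. Lower bounds for dynamic neural networks

We compare two dimension counts. For semialgebraic sets we use the following standard facts [4, Chapters 4 and 6].

- Semialgebraic maps do not increase dimension, and semialgebraic surjections have semialgebraic sections.
- The dimension of a set is at most that of its image plus the largest dimension of a fiber.
- $\dim(\overline S\setminus S)<\dim S$ for nonempty $S$.

**Definition 2.7 (Weak similarity).** Two square matrices $A$ and $Z$, possibly of different orders, are *$(\ell,\kappa)$-similar* if there are matrices $\phi,\psi$ and a real monic polynomial $q$ of degree at most $\ell$ such that
$$\phi A=Z\phi,\qquad\psi Z=A\psi,\qquad\psi\phi=q(A),\qquad\phi\psi=q(Z),$$
and $\|\phi\|$, $\|\psi\|$ and the moduli of the coefficients of $q$ are at most $\kappa$. Order zero is allowed.

This relation is symmetric and closed. By composition, two matrices that are $(\ell,\kappa)$-similar to the same $Z$ are $(2\ell,(\ell+1)\kappa^2)$-similar to each other. Below, a set $\mathcal Z$ of square matrices may contain matrices of all orders up to $n$.

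If $d_1\ge d_2\ge\cdots$ are the degrees of the invariant factors of a matrix $W$, we put
$$\Sigma_\ell(W)=\sum_{j:\ d_j>\ell}\sqrt{d_j}.$$

**Lemma 2.8 (State-space form of a DyNN).** *Fix the number and the orders of the neurons. The strictly proper part of the transfer function is $Q(s-W)^{-1}P$, where $W$ has order at most $2N$, the entries of $W,P,Q$ are polynomials in the weights, and $W$ depends only on $K_0$ and $K_1$.*

**Lemma 2.9 (Parameters supplied by a network).** *Let $\mathcal W$ be a bounded semialgebraic set of square matrices of one order, with $\dim\mathcal W\le p$. Fix $n,\ell,\kappa,\sigma$. There are $\kappa'$ and a compact semialgebraic set $\mathcal Z$ with $\dim\mathcal Z\le p+2\sigma^2$ such that the following holds. If $A\in\mathbb R^{n\times n}$ and*
$$A^k=QW^kP\ \ (k\ge0),\qquad W\in\mathcal W,\qquad\|P\|,\|Q\|\le\kappa,\qquad\Sigma_\ell(W)\le\sigma,$$
*then $A$ is $(\ell,\kappa')$-similar to a member of $\mathcal Z$.*

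**Lemma 2.10 (Parameters required by a system).** *Suppose that $1200\ell$ divides $n$, and put $t_\ell=n^2/(144000\,\ell)$. Let $\mathcal Z$ be compact and semialgebraic with $\dim\mathcal Z<t_\ell$, and let $\kappa>0$. Suppose that an open set $\mathcal A\subset\mathbb R^{n\times n}$ contains a matrix with $A^{100\ell}=0$. Then some open subset of $\mathcal A$ contains a matrix with $A^{600\ell}=0$, and contains no matrix that is $(\ell,\kappa)$-similar to a member of $\mathcal Z$.*

*Proofs.* See Appendices A.3, A.4 and A.5. ∎

**Theorem 2.11 (Optimality).** *There are absolute constants $c>0$ and $n_0$ with the following property. For all $n\ge n_0$ and $\kappa>0$, there is $A\in\mathbb R^{n\times n}$, with $\|A\|\le1$ and distinct negative eigenvalues, such that every DyNN of weight norm at most $\kappa$ realizing $\dot x=Ax+u$, $y=x$ satisfies*
$$\text{(a)}\quad N\ge c\,n\log\frac{n^2}{N+H},\qquad\qquad\text{(b)}\quad H+N_2\ge c\,n\log n.$$

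In (b), the number of neurons is unrestricted. A second-order neuron is counted because it couples two states internally.

*Proof.* We prove (a) under the weaker assumption that the strictly proper part of the transfer function is $(s-A)^{-1}$. By Lemma 2.8, this means $A^k=QW^kP$ for all $k\geq0$. In particular, $QP=I$ and $N\ge n/2$.

*Choice of $A$.* Suppose first that $n=1200\cdot6^J$, and let $\ell\in\{1,6,\dots,6^J\}$. An architecture is a choice of neurons, their orders and their connections. There are finitely many architectures with $2(N+H)\le t_\ell/4$.

For each of them, the matrices $W$ that come from weights of norm at most $\kappa$ form a bounded semialgebraic set of dimension at most $2(N+H)$. The corresponding $P$ and $Q$ are bounded as well. Apply Lemma 2.9 with $\sigma^2=t_\ell/4$ and take the union over these architectures. This gives a constant $\kappa_\ell$ and a compact semialgebraic set $\mathcal Z_\ell$ of dimension at most $3t_\ell/4$.

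Start from the open unit ball, which contains the zero matrix. Apply Lemma 2.10 to $(\mathcal Z_\ell,\kappa_\ell)$ for $\ell=1,6,\dots,6^J$ in turn. Each conclusion supplies the next hypothesis. The final open set contains a nilpotent matrix. Perturbing the diagonal of its Schur form gives a member $A$ with distinct negative eigenvalues.

*Summing over scales.* Consider any network for this $A$. By construction, if $\ell\le6^J$ is a power of $6$ and
$$\ell\le x:=\frac{n^2}{1152000\,(N+H)},$$
then $\Sigma_\ell(W)>\sqrt{t_\ell}/2\ge n/(760\sqrt\ell)$. Since $N\ge n/2$, we have $x\le6^J$, so there are at least $\log_6x$ such values of $\ell$. Summing over powers of $6$ gives
$$\frac n{760}\log_6x\le\sum_\ell\sqrt\ell\,\Sigma_\ell(W)=\sum_j\sqrt{d_j}\sum_{\ell<d_j}\sqrt\ell\le2\sum_jd_j\le4N. \tag{2.6}$$

For general $n$, use the largest order $1200\cdot6^J\le n$, which exceeds $n/6$, and append a diagonal block with further distinct eigenvalues in $(-1,0)$. Discarding the added inputs and outputs gives a network to which (2.6) applies. The constant inside the logarithm is absorbed using $N\ge n/2$. This proves (a).

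*Removing isolated neurons.* To obtain (b) as well, choose $A$ as above for the larger bound $\kappa+n(\kappa+\kappa^2)$. Consider a network of weight norm at most $\kappa$. We may assume that $S:=H+N_2\le n\log n$.

All but $N_0\le2S$ neurons are of first order and meet no horizontal connection. Their contribution to the strictly proper part is
$$\sum_\mu\frac{R_\mu}{s-\mu},\qquad R_\mu=(\Phi_0+\mu\Phi_1)\Pi_\mu(E_0+\mu E_1),$$
where $\Pi_\mu$ is the coordinate projection onto those of them with pole $\mu$. Since $|\mu|\le\kappa$, we have $\|R_\mu\|\le(\kappa+\kappa^2)^2$.

This sum is the difference of $(s-A)^{-1}$ and a function of McMillan degree at most $2N_0$. Therefore $\sum_\mu\operatorname{rank}R_\mu\le n+2N_0$, which is at most $n^2$ for large $n$. Using a singular value decomposition of $R_\mu$, replace each group by $\operatorname{rank}R_\mu$ isolated neurons.

The new network has the same strictly proper part, the same $H$, at most $n+6S$ neurons, and weight norm at most $\kappa+n(\kappa+\kappa^2)$. For large $n$ we have $n+7S\le n^{3/2}$, so (a) gives $n+6S\ge(c/2)\,n\log n$. This proves (b) after decreasing $c$. ∎

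*Remark 2.12.* Triangularity is used only in Lemma 2.8. The same proof, applied to all zero patterns, shows that Theorem 2.5 is optimal among arbitrary matrices. For all $\kappa$ and $n\ge n_0$, there is $A$ with $\|A\|\le1$ such that $A^k=QW^kP$ for all $k\ge0$, with $\|W\|,\|P\|,\|Q\|\le\kappa$, forces $W$ to have at least $cn\log n$ nonzero off-diagonal entries.

## 3. Examples

Two examples, which can be checked by hand, explain the form of the results.

### 3.1. Where the logarithm comes from

Suppose that one matrix $W$ serves for all nilpotent $A$ with $\|A\|\le1$, as it does in Theorem 2.5. For a given $\ell$, let $A$ have $\lfloor n/\ell\rfloor$ Jordan blocks of order $\ell$. The identities $A^k=QW^kP$ make $A$ a quotient of a restriction of $W$. Hence $W$ has at least $\lfloor n/\ell\rfloor$ nilpotent Jordan blocks of order at least $\ell$. Summing over $\ell$, the order of $W$ is at least
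$$\sum_{\ell=1}^n\lfloor n/\ell\rfloor\ge n\log n-n.$$
This argument uses a different system for each $\ell$. Theorem 2.11 shows that, under a weight bound, a single diagonalizable system forces the same order of growth.

### 3.2. Why all layers must have bounded weights

The matrix in Theorem 2.11 has the form $A=V\Lambda V^{-1}$ with $\Lambda$ real and diagonal. With unrestricted input and output weights, $n$ isolated neurons realize it. Moreover, for every $\tau>0$,
$$(s-A)^{-1}=\frac Is+\frac{AV}{\tau}\cdot\frac{\tau^2}{s}(s-\Lambda)^{-1}\cdot\frac{V^{-1}}{\tau}.$$
This is a network with $3n$ neurons and $n$ connections of weight $\tau^2$. For large $\tau$, its input and output matrices have norm at most $2$. Thus the lower bound fails if only the hidden weights, or only the outer weights, are bounded.

## 4. Conclusions and Discussion

Dense horizontal layers are not needed to keep the weights of a DyNN bounded. With a logarithmic factor of extra neurons, independent chains realize every LTI system, however its eigenvalues cluster. In the worst case, no architecture improves the size of the hidden layers by more than a constant factor. Moreover, any polynomial saving over $n^2$ connections already requires the logarithmic factor in the number of neurons.

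The constants in our proofs are large, and we have not tested the construction in floating-point arithmetic. The redundant neurons also enlarge the dense input and output layers. Finally, bounded weights do not exclude large transients in the hidden states over long time intervals.

### 4.1. Potential extensions

Theorem 2.11(a) is sharp up to a factor depending on $\eta$ for connection budgets between a large multiple of $n\log n$ and $n^{2-\eta}$. We do not know whether it is attained, with absolutely bounded weights, for budgets such as $n^2/\log n$. It would also be useful to find the smallest admissible $\gamma$, and a numerically stable algorithm for the matrices in Lemma 2.4.

## Appendix A. Proofs of the Lemmas

### A.1. Proof of Lemma 2.3

(a) Let $p_j$ be the characteristic polynomial of the principal submatrix of $W_q$ with indices $j+1,\dots,d$. Its zeros are zeros of $q$ or real parts of them, so $\|p_j(A)\|\le2^{d-j}$. Cramer's rule gives $[(z-W_q)^{-1}]_{1j}=\gamma^{j-1}p_j(z)/q(z)$. The $(1,d)$ entry of the resolvent identity therefore yields
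$$\frac{1-q(z)/q(s)}{s-z}=\sum_{j=1}^d\gamma^{j-d}p_j(z)\,[(s-W_q)^{-1}]_{jd}.$$
Substitute $z=A$, and take $P=e_d\otimes I_n$ and $Q=[\gamma^{j-d}p_j(A)]_{j=1}^d$. Then $\|Q\|^2\le\sum_{k\ge0}(2/\gamma)^{2k}\le1+8/\gamma^2$.

(b) We use inner–outer factorization [19, Chapter V] in the following form. A bounded holomorphic matrix function $F$ of rank at most $\rho$ on a disc can be written as $F=VU$, where $V$ and $U$ are holomorphic, $V$ has $\rho$ columns, $\sup\|V\|\le1$, and $\sup\|U\|\le\sup\|F\|$. If the rank is smaller than $\rho$, the factors are padded with zeros.

Let $\delta=\max_{|s|=4\gamma}\|\Delta\|$. Apply the factorization to $F=q\Delta$ on $|s|<4\gamma$, where $\|F\|\le(5\gamma)^d\delta$. With the Taylor coefficients $V_k$ and $U_k$, define the complex matrices
$$P'=\gamma^{1-d}\sum_{k\ge0}W_q^ke_d\otimes U_k,\qquad Q'=\sum_{k\ge0}e_1^TW_q^k\otimes V_k.$$
Cauchy's estimates and (2.2) give $\|Q'\|\le2$ and $\|P'\|\le2\gamma5^d\delta$. Again by (2.2), for every $j\ge0$,
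$$Q'(W_q^j\otimes I_\rho)P'=\frac1{2\pi i}\oint_{|s|=3\gamma}\frac{s^jV(s)U(s)}{q(s)}\,ds.$$
The right side is the coefficient of $s^{-j-1}$ in the expansion of $\Delta$ at infinity, which is real. Thus $Q=[\operatorname{Re}Q',\,-\operatorname{Im}Q']$ and $P=\begin{bmatrix}\operatorname{Re}P'\\\operatorname{Im}P'\end{bmatrix}$ realize $\Delta$. Their norms are at most those of $Q'$ and $P'$. A scalar rescaling balances the two bounds. ∎

### A.2. Proof of Lemma 2.4

We first select representative eigenvalues by a greedy argument in the spirit of Cartan's lemma.

**Lemma A.1.** *Let $\lambda_1,\dots,\lambda_n\in\mathbb C$, $1\le k\le n$ and $t=\lfloor n/k\rfloor$. There is a complex monic polynomial $p$ of degree $t$, with zeros among the $\lambda_i$, such that for all $s\in\mathbb C$,*
$$|p(s)|\le3^t\prod_{j=1}^t\delta_{jk},$$
*where $\delta_1\le\dots\le\delta_n$ are the distances $|s-\lambda_i|$.*

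*Proof.* Repeatedly remove a group of $k$ points of smallest diameter, until $t$ groups are removed. Take one zero of $p$ from each group.

Fix $s$ and $j\le t$, and consider the $jk$ points nearest to $s$. Fewer than $k$ points remain at the end, so at least $j$ groups meet this set. When each of the first $j$ such groups was removed, at least $k$ of these points were still available. That group therefore has diameter at most $2\delta_{jk}$, and its zero lies within $3\delta_{jk}$ of $s$. Hence the $j$th nearest zero of $p$ is within $3\delta_{jk}$ of $s$. ∎

Let $\Omega=\{|s|<1/2\}$ and $\|T\|\le1/8$. For a matrix power series $F(s)=\sum_jF_js^j$ with $n$ rows and radius of convergence above $1/8$, write $F[T]=\sum_jT^jF_j$. Then
$$(FF')[T]=(F[T]\,F')[T],\qquad(qF)[T]=q(T)\,F[T]\quad\text{for scalar }q.$$
The next construction is a polynomial version of a Blaschke–Potapov product.

**Lemma A.2.** *Let $k,t,p$ be as in Lemma A.1 for the eigenvalues of $T$, and let $r=2k+6$. For every $\Gamma\in\mathbb R^{n\times r}$ there is a complex $r\times r$ polynomial matrix $\Theta$ with*
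$$(\Gamma\Theta)[T]=0,\qquad\|\Theta(s)\|\le1,\qquad\sigma_7(\Theta(s))\ge3^{-t}|p(s)|\quad(s\in\Omega).$$

*Proof.* The Schur form gives a complete flag $\mathbb C^n=\mathcal V_0\supset\dots\supset\mathcal V_n=0$ with $(T-\lambda_i)\mathcal V_{i-1}\subset\mathcal V_i$. Put $\Gamma_0=\Gamma$. If $\Gamma_{i-1}$ has range in $\mathcal V_{i-1}$, choose a rank-one orthogonal projection $\Pi_i$ with $\Gamma_{i-1}\ker\Pi_i\subset\mathcal V_i$. Set
$$\Theta_i=I-\Pi_i+(s-\lambda_i)\Pi_i,\qquad\Gamma_i=(\Gamma_{i-1}\Theta_i)[T].$$
Then $\Gamma_i$ has range in $\mathcal V_i$. Thus $\Theta=\Theta_1\cdots\Theta_n$ satisfies $(\Gamma\Theta)[T]=\Gamma_n=0$. Each factor is a contraction on $\Omega$.

Fix $s\in\Omega$. Replace the factors belonging to the $k$ eigenvalues nearest to $s$ by $I$. The resulting contraction $\Theta'$ differs from $\Theta(s)$ by a matrix of rank at most $k$. It has exactly $k$ singular values of index at least $k+7$. Since all $\delta_i\le1$,
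$$\sigma_7(\Theta(s))^k\ge\sigma_{k+7}(\Theta')^k\ge|\det\Theta'|=\prod_{i>k}\delta_i\ge\prod_{j=1}^t\delta_{jk}^k.$$
Lemma A.1 completes the proof. ∎

We need the following special case of [18, Théorème 1], obtained in one variable with $\alpha=2$ and zero weight. Integrals are taken with respect to area.

**Skoda's division theorem.** *Let $g$ be a holomorphic row vector of length $r\geq2$ on $\Omega$, and let $f$ be holomorphic with $\int_\Omega|f|^2\|g\|^{-6}<\infty$. Then $f=gh$ for a holomorphic column vector $h$ with*
$$\int_\Omega\|h\|^2\|g\|^{-4}\le2\int_\Omega|f|^2\|g\|^{-6}.$$

*Proof of Lemma 2.4.* Put $T=\varepsilon A$, where the absolute constant $\varepsilon\le1/8$ is fixed in Step 3. The constants $c_4$ and $c_5$ below do not depend on $\varepsilon$.

Let $k=\lceil n/m\rceil$, and take $p$ from Lemma A.1 for the eigenvalues of $T$. Its degree $t$ is at most $m$. Repeat one of its zeros to obtain a monic $p_1$ of degree $m$. Let $\bar p_1$ have the conjugate coefficients, and put $f=(p_1\bar p_1)^3$. The required polynomial will be
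$$q(s)=\varepsilon^{-6m}f(\varepsilon s).$$
If $m\ge n$, then $k=1$ and $p$ is the characteristic polynomial of $T$, so $q(A)=0$. Assume now that $m<n$, and let $r=2k+6$. Note that $|f|\le|p|^3$ on $\Omega$.

*Step 1: one column in terms of the others.* For $x\in\mathbb R^n$ and $\Gamma'\in\mathbb R^{n\times(r-1)}$, define
$$\mathcal J(x,\Gamma')=\inf\Bigl\{\int_\Omega\|u\|^2:\ (\Gamma'u)[T]=f(T)x\Bigr\}\in[0,\infty],$$
where $u$ is holomorphic on $\Omega$. Monomials are orthogonal on $\Omega$, so we may restrict to real Taylor coefficients. The map $u\mapsto(\Gamma'u)[T]$ is bounded on this Hilbert space and depends continuously on $\Gamma'$. In particular, $\mathcal J$ is lower semicontinuous, and the minimizer depends linearly on $x$ where it exists.

Fix $\Gamma\in\mathbb R^{n\times r}$ and take $\Theta$ from Lemma A.2. Let $O$ be a uniformly random real orthogonal matrix of order $r$, with first column $v$. Since $\operatorname{Re}(\Theta\Theta^*)\succeq\Theta\Theta^*/2$, the real quadratic form $v\mapsto\|v^T\Theta(s)\|^2$ has seven eigenvalues of size at least $\sigma_7(\Theta(s))^2/2$. The inverse moments of chi-squared variables give
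$$\mathbb E\,(v_1^2+\dots+v_7^2)^{-3}=(r-2)(r-4)(r-6)/15.$$
Consequently $\mathbb E\|v^T\Theta(s)\|^{-6}\le r^3\sigma_7(\Theta(s))^{-6}$. As $\Omega$ has area less than one,
$$\mathbb E\int_\Omega|f|^2\|v^T\Theta\|^{-6}\le r^33^{6m}.$$

For almost every $O$, Skoda's theorem gives $h$ with $v^T\Theta h=f$. Since $\|v^T\Theta\|\le1$, it satisfies $\int\|h\|^2\le2\int|f|^2\|v^T\Theta\|^{-6}$. Write
$$\Gamma O=[x,\ \Gamma'],\qquad O^T\Theta h=\begin{bmatrix}f\\-u\end{bmatrix}.$$
The identity $(\Gamma\Theta h)[T]=0$ becomes $f(T)x=(\Gamma'u)[T]$, and $\|u\|\le\|h\|$ pointwise. Thus $\mathbb E_O\,\mathcal J(x,\Gamma')\le2r^33^{6m}$ for every $\Gamma$.

*Step 2: all vectors at once.* Let $\Gamma$ have independent standard Gaussian entries, independent of $O$. Then $x$ and $\Gamma'$ are independent and standard Gaussian. By Markov's inequality, some $\Gamma'$ satisfies
$$\mathbb E_x\,\mathcal J(x,\Gamma')\le6r^33^{6m},\qquad\|\Gamma'\|_F^2\le3nr.$$
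The vectors $x$ with finite $\mathcal J$ form a subspace of full measure, hence all of $\mathbb R^n$. Writing the minimizer as $U(s)x$, we obtain
$$f(T)=(\Gamma'U)[T],\qquad\int_\Omega\|U\|_F^2\le6r^33^{6m}.$$
Divide $\Gamma'$ by $\sqrt{3nr}$ and multiply $U$ by the same number. Since $r\le5n$ and $n\le2^m$, the mean value inequality gives
$$\|\Gamma'\|\le1,\qquad\|U\|_*:=\max_{|s|\le1/4}\|U(s)\|\le c_4^m.$$

*Step 3: reducing the degree.* Divide with remainder: $U=U'+f^2U''$, where $U'$ is a real polynomial of degree less than $12m$. For $|\mu|\le1/8$, the operation $F\mapsto(F-F(\mu))/(s-\mu)$ multiplies $\|\cdot\|_*$ by at most $16$. Hence $\|U'\|_*,\|U''\|_*\le c_5^m$.

Put $Y=(\Gamma'U'')[T]$. Cauchy's estimates give $\|Y\|\le2c_5^m$, and
$$f(T)\bigl(I-f(T)Y\bigr)=(\Gamma'U')[T].$$
Fix $\varepsilon\le1/8$ with $(2\varepsilon)^6c_5\le1/4$. Since $\|f(T)\|\le(2\varepsilon)^{6m}$, we have $\|f(T)Y\|\le1/2$. Multiply on the right by $(I-f(T)Y)^{-1}$ and substitute $T=\varepsilon A$. This gives
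$$q(A)=\sum_{j<12m}A^j\Gamma'\widetilde U_j,\qquad\|\widetilde U_j\|\le c_6^m.$$

Finally, regroup the sum using the larger starting block $[\Gamma',A^m\Gamma',\dots,A^{11m}\Gamma']/\sqrt{12}$, a device similar to one in [12]. This block has norm at most one and $12(2k+5)\le108n/m$ columns. We obtain (2.3). ∎

### A.3. Proof of Lemma 2.8

We use Fuhrmann's shift realization [6]. The matrix $L(s)=s^2M+sK_1+K_0$ is upper triangular with monic diagonal entries. Dividing from the last component to the first shows that each class in $\mathbb R[s]^N/L\,\mathbb R[s]^N$ has a unique representative $f$ with $\deg f_i<\deg L_{ii}$. This gives a monomial basis with at most $2N$ elements. The reduction uses only additions and multiplications of coefficients.

Let $W$ be multiplication by $s$ in this basis, and let the columns of $P$ be the classes of the columns of $E_0+sE_1$. Let $Qf$ be the coefficient of $s^{-1}$ in the expansion of $(\Phi_0+s\Phi_1)L^{-1}f$ at infinity. This is well defined on classes. It is polynomial in the weights because $\det L$ is monic. Then $QW^kP$ is the coefficient of $s^{-k-1}$ in the transfer function. ∎

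### A.4. Proof of Lemma 2.9

For $W\in\mathcal W$, let $q$ be its invariant factor of largest degree not exceeding $\ell$, or $1$ if there is none. Its coefficients are bounded because $\mathcal W$ is bounded.

The range $\mathcal V$ of $q(W)$ is a direct sum of cyclic $\mathbb R[s]$-modules, one of dimension at most $d_j$ for each $d_j>\ell$. Therefore
$$\dim\operatorname{End}_{\mathbb R[s]}\mathcal V\le\sum_{d_i,d_j>\ell}\min(d_i,d_j)\le\Sigma_\ell(W)^2.$$
A submodule of a finitely generated torsion module over a principal ideal domain is isomorphic to a quotient of it. Hence every invariant subspace of $\mathcal V$ is the range of an endomorphism (compare [9]).

Represent subspaces by their orthogonal projections. Consider the triples $(W,\mathcal R,\mathcal U)$ with $W\in\mathcal W$, $\Sigma_\ell(W)\le\sigma$, and $W$-invariant subspaces $\mathcal U\subset\mathcal R\subset\mathcal V$. They form a semialgebraic set of dimension at most $p+2\sigma^2$. For each triple, choose semialgebraically a matrix $O$ whose columns are an orthonormal basis of $\mathcal R\cap\mathcal U^\perp$. Let $\mathcal Z$ be the closure of the set of resulting matrices $Z=O^TWO$ of order at most $n$. It is compact and has dimension at most $p+2\sigma^2$.

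Now suppose that $A^k=QW^kP$ for all $k$. On the span $\mathcal R_0$ of the columns of all $W^kP$, we have $QW=AQ$. Thus $\mathcal R=q(W)\mathcal R_0$ and $\mathcal U=\mathcal R\cap\ker Q$ are invariant. With the corresponding $O$ and $Z$, put
$$\phi=O^Tq(W)P,\qquad\psi=QO.$$
These matrices are uniformly bounded. The map $\psi$ is injective, so $Z$ has order at most $n$.

Since $QOO^T=Q$ on $\mathcal R$, we obtain $\psi Z=A\psi$ and $\psi\phi=q(A)$. It follows that $\psi(\phi A-Z\phi)=0$ and $\psi(\phi\psi-q(Z))=0$. Injectivity of $\psi$ gives the two remaining identities. ∎

### A.5. Proof of Lemma 2.10

Similarity of matrices modulo the square of a prime is known to contain the classification of pairs of matrices [14]. We use a related encoding of the classical five-subspace problem, arranged to withstand a polynomial factor of degree $2\ell$.

Write $n=1200a\ell$, $h=20\ell$ and $m=5h$. Then $n=12am$ and $t_\ell=10a^2\ell$. The matrices that are $(\ell,\kappa)$-similar to a member of $\mathcal Z$ form a closed set. It therefore suffices to find one matrix in $\mathcal A$ outside this set with $A^{6m}=0$.

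*Step 1: a family of nilpotent matrices.* The set $\mathcal A$ contains a matrix with $12a$ nilpotent Jordan blocks of order $m$, by the usual dominance argument [8]. Indeed, suppose that two blocks have orders $b'\le b<m$. Map the last vector of the longer Jordan chain to a small multiple of the last vector of the shorter one. The orders become $b+1$ and $b'-1$. Repeat until at most one block has order less than $m$. Since $m$ divides $n$, none then remains.

Let $Y=(Y_1,\dots,Y_5)$ consist of $a\times a$ polynomial matrices of degree less than $h$ with coefficients in $[-1,1]$. These tuples form a cube of dimension $5a^2h$. Define
$$S_i=\begin{bmatrix}s^hI&0\\Y_i&I\end{bmatrix},\qquad X_1=S_1,\qquad X_i=\begin{bmatrix}s^hI&0\\Y_i-Y_{i-1}&s^hI\end{bmatrix}\quad(2\le i\le5).$$
Each $s^{2h}X_i^{-1}$ is a polynomial, and
$$X_i\cdots X_1=s^{(i-1)h}S_i. \tag{A.1}$$
Let $X$ be the $6\times6$ block matrix, indexed by $0,\dots,5$, with $X_i$ in position $(i,i-1)$ and zeros elsewhere.

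Put $L=s^mI-\varepsilon X$. Let $A_{\varepsilon,Y}$ be multiplication by $s$ on $\mathbb R[s]^{12a}/L\,\mathbb R[s]^{12a}$, in the basis $s^je_i$ with $j<m$. Since $X^6=0$, the matrix $L$ divides $s^{6m}I$, so $A_{\varepsilon,Y}^{6m}=0$.

At $\varepsilon=0$ we obtain $12a$ Jordan blocks of order $m$. Conjugating $\mathcal A$ by a fixed matrix only changes $\kappa$. We may therefore assume that $A_{\varepsilon,Y}\in\mathcal A$ for all $Y$ and all $0<\varepsilon\le\varepsilon_0$. Suppose, for a contradiction, that each of these matrices is $(\ell,\kappa)$-similar to a member of $\mathcal Z$.

*Step 2: passing to the limit.* For each pair $(\varepsilon,Z)$ that occurs, choose semialgebraically one $Y'$ such that $A_{\varepsilon,Y'}$ is $(\ell,\kappa)$-similar to $Z$. The chosen pairs $(\varepsilon,Y')$ form a set of dimension at most $\dim\mathcal Z+1$. Its limit points at $\varepsilon=0$ lie in its frontier. Hence they form a semialgebraic set $\mathcal Y$ with $\dim\mathcal Y\le\dim\mathcal Z$.

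Fix $Y$. For each $\varepsilon$, the matrix $A_{\varepsilon,Y}$ is $(2\ell,(\ell+1)\kappa^2)$-similar to $A_{\varepsilon,Y'}$ for a chosen $Y'$. Primes will denote objects built from $Y'$. The maps $\phi$ and $\psi$ are module homomorphisms. They are therefore multiplication by polynomial matrices $F$ and $\widetilde F$ of degree less than $m$, with uniformly bounded coefficients.

Both $FL$ and $F\widetilde F-qI$ are divisible on the left by $L'$. Since
$$FL=L'F+\varepsilon(X'F-FX)$$
and $\varepsilon\ne0$, so is $X'F-FX$. The remainder on division by the monic matrix $L'$ depends continuously on the coefficients. Letting $\varepsilon\to0$ along a subsequence, we find $Y'\in\mathcal Y$, matrices $F,\widetilde F$, and a monic $q$ of degree at most $2\ell$ with
$$FX\equiv X'F,\qquad F\widetilde F\equiv qI\pmod{s^m}. \tag{A.2}$$

*Step 3: recovering the five subspaces.* Block row $0$ of the first congruence gives $F_{0j}X_j\equiv0$ for $1\le j\le5$. Hence $F_{0j}\equiv0\pmod{s^{3h}}$, and the second congruence gives
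$$F_{00}\widetilde F_{00}\equiv qI\pmod{s^h}. \tag{A.3}$$
The blocks $(i,i-1)$ of the first congruence in (A.2) give $F_{ii}X_i\equiv X_i'F_{i-1,i-1}\pmod{s^m}$. Iterate this, use (A.1), and cancel $s^{(i-1)h}$. Since $m-4h=h$, we get $F_{ii}S_i\equiv S_i'F_{00}\pmod{s^h}$. Its lower block row reads
$$\beta_i\,[Y_i,\ I]\equiv[Y_i',\ I]\,F_{00}\pmod{s^h}, \tag{A.4}$$
where $\beta_i$ is the lower right $a\times a$ block of $F_{ii}$.

Multiply (A.4) on the right by $\widetilde F_{00}\begin{bmatrix}0\\I\end{bmatrix}$. By (A.3), $\beta_i\omega_i\equiv qI\pmod{s^h}$ for some polynomial matrix $\omega_i$. Let $e\le2\ell<h$ be the order of vanishing of $q$ at zero. Then $\beta_i\omega_i$ is $s^e$ times an invertible power series matrix. Thus $s^{2\ell}\beta_i^{-1}$ is a power series, and
$$\beta_i'\beta_i\equiv s^{2\ell}I\pmod{s^h}\quad\text{for some }\beta_i'. \tag{A.5}$$

*Step 4: counting.* Consider the semialgebraic set of triples $(Y,\ Y',\ F_{00}\bmod s^h)$ with $Y'\in\mathcal Y$ for which (A.4) and (A.5) are solvable for all $i$. We have shown that it projects onto the whole cube of tuples $Y$.

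The pair $(Y',F_{00}\bmod s^h)$ ranges over a set of dimension at most $\dim\mathcal Z+4a^2h$. By (A.4), this pair determines $\beta_i$ and $\beta_iY_i$ modulo $s^h$. By (A.5), it then determines $Y_i$ modulo $s^{h-2\ell}$. Each fiber therefore has dimension at most $10a^2\ell$, and
$$5a^2h\le\dim\mathcal Z+4a^2h+10a^2\ell.$$
Since $h=20\ell$, this gives $\dim\mathcal Z\ge10a^2\ell=t_\ell$, a contradiction. ∎
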